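\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage{array,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\empavg}[1]{\mathbb E_N\!\left[#1\right]}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\begin{document}
\title{Rearranging Large Swarms at Fixed Spatial Moments: Reconfigurable Orders and Robust Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a swarm that has reached its desired moments through order $K$ can move to any other configuration with the same moments without disturbing them. Hierarchical moment control relies on such motions when it refines a formation. We consider $N$ point agents in $\mathbb R^d$ that may pass through one another, initial and final positions in a fixed ball, specifications near an interior point of the moment body, and $N$ large. In this setting, the rearrangement is always possible if and only if $d=1$, $K\le3$, or $(d,K)=(2,4)$. For even $K$, these are exactly the cases in which, by Hilbert's theorem, nonnegative polynomials are sums of squares. The obstruction is a polynomial whose local minima confine clusters of agents, because its average over the swarm is conserved. At every other even order, including order six in the plane and order four in space, the obstruction is robust: for an open set of specifications and all sufficiently large $N$, the formation set contains a trap with regular, collision-free configurations. The hierarchical controller of order $K$ reaches the trap from an open set of initial conditions. For suitable target images, no controller that preserves the achieved moments can then attain order $K+1$. Escaping requires a transient moment error of order $1/N$, and this order suffices.
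\end{abstract}
\begin{IEEEkeywords}
Multi-agent systems, swarm robotics, formation control, moment control, connectedness, nonnegative polynomials.
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{A}{formation} described by finitely many spatial moments is a set of configurations, and for a large swarm this set has many dimensions.
The freedom is useful: the agents may want to exchange places, or to acquire finer features of a target image, while the features already acquired stay fixed.
Both tasks require motion inside the formation set, which raises the question of whether that set is connected.

\begin{table*}[t]
\caption{Results on equal-weight configurations with prescribed moments}
\label{tab:comparison}
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.23\textwidth}>{\raggedright\arraybackslash}p{0.15\textwidth}>{\raggedright\arraybackslash}p{0.08\textwidth}>{\raggedright\arraybackslash}X@{}}
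\toprule
Approach & Space & Order & Conclusion \\
\midrule
Averaging sets \cite{seymour1984} & Path-connected & Any & Existence for large $N$ \\
\addlinespace
Vandermonde varieties \cite{arnold1986,givental1987,kostov1989} & Line & Any & Connected up to relabeling, for every $N$ \\
\addlinespace
Tight frames \cite{cahill2017} & Sphere & Two & Connected for enough points \\
\addlinespace
Rigid designs \cite{kamio2024} & Sphere & Any & Designs with many distinct points deform locally \\
\addlinespace
Hierarchical control \cite{chen2026} & $\mathbb R^d$ & Any & Local convergence with exact preservation of lower orders \\
\addlinespace
This paper & $\mathbb R^d$ & Any & All pairs $(d,K)$ for which large bounded swarms with equal interior moments can be joined; robust traps at the other even orders \\
\bottomrule
\end{tabularx}
\end{table*}

Moment-based formation control began with the centroid and covariance \cite{belta2004,yang2008} and was extended to image moments by Liu et al.\ \cite{liu2024}.
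Chen and Garcia de Marina \cite{chen2026} introduced a hierarchy in which the correction of each order leaves every lower order exactly unchanged.
They prove local exponential convergence and, in simulation, build a planar figure by activating orders three to ten in sequence.
Once the first $K$ orders have converged, all later corrections move the swarm within one component of the order-$K$ formation set.
A local analysis cannot tell whether this component contains the refined target.

Sets of configurations with prescribed moments have been studied in geometry (Table~\ref{tab:comparison}).
Seymour and Zaslavsky \cite{seymour1984} show that equal-weight points can reproduce the moments of a distribution when there are enough of them.
The closest result to our question is due to Arnold, Givental, and Kostov \cite{arnold1986,givental1987,kostov1989}: on the line, the sorted configurations with prescribed first $K$ moments form a contractible or empty set.
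This theorem underlies current connectivity algorithms for symmetric semialgebraic sets \cite{riener2025}, and it depends on the ordering of the line.
On spheres, connectedness is known for tight frames, which prescribe second moments \cite{cahill2017}, and Kamio \cite{kamio2024} proved Bannai's conjecture that large designs of fixed strength admit local deformations.
We know of no earlier result that decides connectedness at general order in dimension two or more.

The question raises three difficulties.
First, a large swarm can sit in a few tight clusters, where the moment map loses rank, so counting degrees of freedom is not enough.
Second, clusters at the global minima of a polynomial are clearly immobile, but their moments belong to no image; a relevant obstruction must occur in the interior of the moment body.
Third, cluster populations are integers, so an obstruction built for one specification might disappear when the image is resampled or an agent is added.

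This paper resolves the three difficulties.
For interior specifications, bounded endpoints, and large $N$, we show that point agents can always be rearranged precisely when
\begin{equation}\label{eq:list}
 d=1,\qquad\text{or}\qquad K\le3,\qquad\text{or}\qquad (d,K)=(2,4)
\end{equation}
(Theorem~\ref{thm:classification}).
For even $K$, this is Hilbert's list of the cases in which every nonnegative polynomial is a sum of squares \cite{hilbert1888}.
We do not use Hilbert's theorem, but our examples start from objects familiar in its study: grids, as in the constructions of Hilbert and Robinson \cite{reznick2007}, and sextics and quartics with ten real double points \cite{choi1980,reznick2007}.
We perturb them so that their minima become local minima at which no nonzero nonnegative polynomial of the same degree can vanish.

For even orders outside \eqref{eq:list}, an irrationality property of these minima overcomes the integer constraint.
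Traps then exist for every specification in an open set and every large $N$ (Theorem~\ref{thm:trap}), and they block refinement by any controller that preserves lower orders exactly (Corollary~\ref{cor:control}).

Section~\ref{sec:problem} states the problem.
Section~\ref{sec:positive} constructs the rearrangements, Section~\ref{sec:negative} constructs the obstructions, Section~\ref{sec:robust} makes them robust, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Notation}
Fix a dimension $d\ge1$ and an order $K\ge2$.
A configuration is $w=(w_1,\ldots,w_N)\in(\mathbb R^d)^N$, with the unnormalized norm $\|w\|^2\coloneqq\sum_i\|w_i\|^2$ and the empirical measure $N^{-1}\sum_i\delta_{w_i}$.
As in \cite{chen2026}, $\empavg{f(w)}\coloneqq N^{-1}\sum_if(w_i)$ and $S_m(w)\coloneqq\empavg{w^{\otimes m}}$.
Convergence of measures is weak convergence.
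The closed ball of radius $R$ about the origin of $\mathbb R^d$ is $B_R$, the coordinate vectors are $e_a$, and $\mathbf1$ is the all-ones vector.

Let $\Pi_K$ be the space of real polynomials of degree at most $K$ on $\mathbb R^d$, of dimension $D_K\coloneqq\binom{d+K}{K}$.
The map $\phi:\mathbb R^d\to\mathbb R^{D_K-1}$ lists the nonconstant monomials.
For $P\in\Pi_K$, the coefficient vector $[P]$ is defined by $P=P(0)+[P]^\top\phi$.
A polynomial is \emph{critical} on a set if its gradient vanishes there, and \emph{singular} on the set if its value vanishes as well.

\subsection{Formation sets and proper specifications}
The moments through order $K$ and the formation set of a specification $y\in\mathbb R^{D_K-1}$ are
\begin{equation}\label{eq:fiber}
 h(w)\coloneqq\empavg{\phi(w)},\qquad
 \mathcal Z_N(y)\coloneqq\{w:h(w)=y\}.
\end{equation}
We call a specification, configuration, or distribution \emph{whitened} if it has zero mean and identity covariance.
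For whitened $y$, \eqref{eq:fiber} is the target set of the controllers in \cite{chen2026}.

\begin{defn}[Proper specification]
A specification is proper if it lies in the interior of the moment body, that is, of the convex hull of $\phi(\mathbb R^d)$.
\end{defn}

Supporting hyperplanes of the moment body correspond to nonnegative polynomials.
Hence a compactly supported probability measure has proper moments if and only if no nonzero nonnegative polynomial of $\Pi_K$ vanishes on its support.
In particular, every \emph{image}, by which we mean the uniform distribution on a bounded open set, has proper moments.

\subsection{Control objective}
The agents are points with freely assignable velocities, and they are allowed to coincide.
We ask which motions are compatible with the moments, whatever controller generates them.

\begin{defn}[Reconfigurability]\label{def:reconfigurable}
The pair $(d,K)$ is reconfigurable if every proper $y^*$ and every $R>0$ admit a neighborhood $\mathcal Y$ of $y^*$ and an integer $N_0$ with the following property.
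For $y\in\mathcal Y$ and $N\ge N_0$, any two configurations of $\mathcal Z_N(y)$ with all agents in $B_R$ are joined by a continuous path in $\mathcal Z_N(y)$.
\end{defn}

The neighborhood accounts for the error made in sampling an image.
If the final configuration is the sampled reference, the path achieves every higher order while keeping the first $K$.

\begin{prob}[Moment-preserving rearrangement]\label{prob:main}
Determine the reconfigurable pairs $(d,K)$.
\end{prob}

\section{Rearrangement at Fixed Moments}\label{sec:positive}
This section proves that the pairs \eqref{eq:list} are reconfigurable.
We identify the supports on which a swarm can be immobile, show that any other swarm can absorb small moment changes, and let two halves of the swarm compensate for each other.

\subsection{Locked sets}
Translating a cluster at $x$ along a unit vector $u$ changes its moments in the direction $\partial_u\phi(x)$.
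Splitting it along $\pm u$ changes them in the direction $\partial_u^2\phi(x)$, and this second motion has no opposite.

\begin{defn}[Locked set]
A set $X\subset\mathbb R^d$ is locked if some nonconstant $P\in\Pi_K$ satisfies $\nabla P=0$ and $\nabla^2P\succeq0$ on $X$.
\end{defn}

A convex cone other than the whole space lies in a closed half-space.
Thus, if $X$ is not locked, the vectors
\begin{equation}\label{eq:generators}
 \partial_u\phi(x),\quad\partial_u^2\phi(x),\qquad x\in X,\quad\|u\|=1,
\end{equation}
generate $\mathbb R^{D_K-1}$ as a convex cone.

\begin{lem}[Locked sets are degenerate]\label{lem:locked}
In the cases \eqref{eq:list}, every locked set lies in the zero set of a nonzero polynomial of degree at most $K/2$.
Consequently, the support of a compactly supported probability measure with proper moments is not locked.
\end{lem}
\begin{pf}
The second assertion follows by squaring the polynomial.
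For the first, let $P$ lock a nonempty set $X$.

\emph{The line.}
Let $X$ have $n$ points, of which $n_1$ are simple zeros of $P'$.
At these simple zeros, $P'$ passes from negative to positive.
Between two consecutive ones, $P'$ therefore has an odd number of zeros counted with multiplicity, hence more than twice the number of points of $X$ in between.
It follows that $K-1\ge n_1+2(n-n_1)+(n_1-1)=2n-1$, so $n\le K/2$.

\emph{Orders two and three.}
For $x,x'\in X$, the function $p(t)\coloneqq P(x+t(x'-x))$ has degree at most three and $p'(0)=p'(1)=0$.
Hence $p''(0)=-p''(1)$.
Both numbers are nonnegative, so they vanish, and semidefiniteness gives $\nabla^2P(x)(x'-x)=0$.
If $X$ affinely spanned $\mathbb R^d$, the affine map $\nabla^2P$ would vanish on $X$ and hence everywhere, making $P$ constant.
Thus $X$ lies in a hyperplane.

\emph{Planar quartics with coprime partial derivatives.}
We count indices of the gradient, as in \cite{durfee1993}.
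Let $m$ and $\iota$ be the multiplicity and the index of a real zero of $\nabla P$.
For a planar map germ of finite multiplicity, $\iota\equiv m\pmod 2$ and $|\iota|\le\sqrt m$ \cite{eisenbud1977}.
So $m+\iota\ge0$ always, and $m+\iota\ge2$ if $m\ge2$.
A point of $X$ with $m=1$ has a positive definite Hessian and $\iota=1$.
Summing over all real zeros gives
\begin{equation}\label{eq:index}
 2|X|\le\sum m+\sum\iota .
\end{equation}
B\'ezout's theorem gives $\sum m\le9$.
The sum $\sum\iota$ is the winding number of $\nabla P$ on a large circle.
It is at most three, because $\partial_1P$ has at most six zeros on that circle.

If $\sum m=9$, the partial derivatives are cubics with no common zero at infinity, and the winding number is that of the gradient of the quartic part $r^4g(\theta)$ of $P$.
In the polar frame, this gradient is $r^3(4g,g')$.
The curve $(4g,g')$ crosses the axis $g=0$ only clockwise, and the frame turns once, so $\sum\iota\le1$.
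The right side of \eqref{eq:index} is therefore always less than twelve.
Hence $|X|\le5$, and $X$ lies on a conic.

\emph{Planar quartics with a common factor.}
Let an irreducible complex polynomial $f$ divide both partial derivatives.
Then $P$ equals a constant $c$ on the curve $f=0$, and $f^2$ divides $P-c$, so $\deg f\le2$.
The conjugate $\bar f$ is also a common factor.

If $f$ defines a real line, say $f=x_2$, write $P=c+x_2^2q$ with $\deg q\le2$.
Then $x_2\partial_1q$ vanishes on $X$.
This is the required conic unless $P$ depends on $x_2$ alone, in which case the result on the line applies.

If $f$ defines a nonreal line, then $\nabla P=f\bar fW$ for a nonzero real affine field $W$.
The real zeros of $f$ lie on a line, and so do those of $W$.

If $\deg f=2$, then $\bar f$ is proportional to $f$, since $\deg\nabla P\le3$.
We may thus write $P=c+\lambda f^2$ with $f$ and $\lambda\ne0$ real.
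Suppose that $f(x^0)\ne0$ at some $x^0\in X$.
Then $\nabla f(x^0)=0$, so $f=f(x^0)+q(x-x^0)$ for a quadratic form $q$, which is nondegenerate by irreducibility.
The Hessian condition at $x^0$ makes $\lambda f(x^0)q$ positive definite.
Any other point of $X$ would be a real zero of $f$, with Hessian $2\lambda\nabla f\nabla f^\top\ne0$.
This forces $\lambda>0$, and then $f$ has no real zero.
So $X$ is either a single point or a subset of the conic $f=0$.
\end{pf}

\subsection{Compensation by a subswarm}
The next lemma replaces the inverse function theorem at configurations where $h$ may lose rank.
It holds for every $d$ and $K$.

\begin{lem}[Compensation]\label{lem:compensation}
Let $w^N$ be configurations in a fixed ball, with $N\to\infty$ along some sequence, whose empirical measures converge to a measure $\mu$ whose support is not locked.
There are $c,C>0$ and, for all large $N$, continuous maps $\sigma_N:\{z:\|z\|\le c\}\to(\mathbb R^d)^N$ such that
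\begin{equation*}
 h(\sigma_N(z))=h(w^N)+z,\quad
 \max_i\|\sigma_N(z)_i-w_i^N\|\le C\sqrt{\|z\|}.
\end{equation*}
\end{lem}
\begin{pf}
Write each signed coordinate vector of $\mathbb R^{D_K-1}$ as a nonnegative combination of the vectors \eqref{eq:generators}, with $X=\operatorname{supp}\mu$.
Let $g_1,\ldots,g_J$ be the vectors used, where $g_j$ has base point $x^j$ and direction $u^j$.
Splitting the coordinates of $z$ into positive and negative parts gives a map $\tau$ with
\begin{equation*}
 \tau_j(z)\ge0,\quad\tau(0)=0,\quad\sum_j\tau_j(z)g_j=z,
\end{equation*}
and $\sum_j|\tau_j(z)-\tau_j(z')|\le L\|z-z'\|$ for some $L$.

Fix $r>0$.
Since each $x^j$ is in the support, there is $\kappa>0$ such that, for large $N$, we can select disjoint groups $I_1,\ldots,I_J$ of $M\coloneqq\lfloor\kappa N\rfloor$ agents, with $I_j$ within distance $r$ of $x^j$.
Each group receives a motion with parameter $t\ge0$.
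If $g_j$ is a first derivative, translate the group by $tu^j$.
If it is a second derivative, choose a vertex $\xi$ of the polytope
\begin{equation*}
 \Big\{\xi\in[-1,1]^{I_j}:\ \sum_{i\in I_j}\xi_i\,\partial_{u^j}\phi(w_i^N)=0\Big\},
\end{equation*}
and displace agent $i$ by $\sqrt{2t}\,\xi_iu^j$.
At a vertex, all but at most $D_K-1$ entries of $\xi$ equal $\pm1$.

Let $F_j(t)$ be the resulting change in the average of $\phi$ over $I_j$.
For a splitting, the choice of $\xi$ cancels the term in $\sqrt t$ exactly.
Taylor's formula therefore gives, in both cases,
\begin{equation*}
 \|F_j'(t)-g_j\|\le C_1\big(r+\sqrt t+1/M\big),\quad0\le t\le1,
\end{equation*}
with $C_1$ independent of $r$ and $N$.
Choose $r$ and $t_0$ so that this is at most $1/(2L)$ for $t\le t_0$ and large $N$.

Then $\Theta(z)\coloneqq\sum_jF_j(\tau_j(z))$ satisfies $\Theta(0)=0$, and $\Theta-\mathrm{id}$ is $\frac12$-Lipschitz on $\|z\|\le t_0/L$.
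By the contraction principle, $\Theta$ has a continuous right inverse on $\|z\|\le t_0/(2L)$, with $\|\Theta^{-1}(z)\|\le2\|z\|$.
Define $\sigma_N(z)$ by moving the groups with parameters $\tau(\Theta^{-1}(Nz/M))$.
Since $N/M$ is bounded, both claims follow.
\end{pf}

\subsection{The connecting path}
\begin{thm}[Rearrangement]\label{thm:positive}
The pairs \eqref{eq:list} are reconfigurable, and the paths can be chosen with all agents in $B_{R+1}$.
\end{thm}
\begin{pf}
Otherwise there are $N\to\infty$ and pairs $w^N,\tilde w^N$ in $B_R$, with $h(w^N)=h(\tilde w^N)\to y^*$, that no such path joins.
Along a subsequence, their empirical measures converge to $\mu$ and $\tilde\mu$.
Both limits have moments $y^*$, so by Lemma~\ref{lem:locked} neither support is locked.

The vectors $\Delta_i\coloneqq\phi(\tilde w_i^N)-\phi(w_i^N)$ are bounded and sum to zero.
We claim that the agents can be numbered so that
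\begin{equation}\label{eq:ordering}
 \max_{l\le N}\Big\|\sum_{i\le l}\Delta_i\Big\|=o(N),
\end{equation}
while the empirical measure of the first half of $\tilde w^N$ tends to $\tilde\mu$ and that of the second half of $w^N$ tends to $\mu$.
Under a uniformly random numbering, any partial sum of bounded quantities has variance $O(N)$.
Chebyshev's inequality at the multiples of $\lfloor\varepsilon N\rfloor$, together with the bound on each $\Delta_i$, gives \eqref{eq:ordering} in probability.
The same inequality applies to the average of each monomial over either half.
A diagonal choice proves the claim.

Lemma~\ref{lem:compensation} now applies to the second half at its initial positions and to the first half at its final positions.
Each can continuously absorb any change of size $o(N)$ in $\sum_i\phi(w_i)$, with displacements $o(1)$.

The path has three stages.
In the first, the agents of the first half travel one at a time along straight segments to their destinations, while the second half absorbs the accumulated change, which is $o(N)$ by \eqref{eq:ordering}.
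Let $\Delta$ be its final value.
In the second stage, as $t$ runs from zero to one, the first half absorbs $t\Delta$ and the second half absorbs $(1-t)\Delta$.
This returns the second half to its initial positions.
In the third stage, those agents travel one at a time while the first half compensates.
The accumulated change ends at zero, so the path ends at $\tilde w^N$.
The moments are constant throughout, a contradiction.
\end{pf}

\section{Confinement by Polynomial Wells}\label{sec:negative}
This section shows that every pair outside \eqref{eq:list} fails.
We describe the confining mechanism, illustrate it at order five, and then treat all even orders.

\subsection{A barrier carried by the moments}
A \emph{well} of a polynomial is a critical point with positive definite Hessian.
Distinct wells $\zeta_1,\ldots,\zeta_n$ of $P_0\in\Pi_K$ continue analytically to wells $X(P)\coloneqq(\zeta_1(P),\ldots,\zeta_n(P))$ of every nearby $P$.
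By Taylor's formula, there are $\rho>0$ and $0<\gamma\le\Gamma$ such that
\begin{equation*}
 \gamma\|u\|^2\le P(\zeta_j(P)+u)-P(\zeta_j(P))\le\Gamma\|u\|^2
\end{equation*}
for $\|u\|\le\rho$ and all $P$ near $P_0$.
Let every agent of $\bar w$ sit at one of these wells.
Summing over the agents gives, for $\|w-\bar w\|\le\rho$,
\begin{equation}\label{eq:barrier}
 \gamma\|w-\bar w\|^2\le N[P]^\top\big(h(w)-h(\bar w)\big)\le\Gamma\|w-\bar w\|^2,
\end{equation}
with constants independent of $N$.
Thus $\bar w$ is an isolated point of its formation set.
What remains is to find wells whose moments are proper.

\subsection{Fifth-order example}\label{sec:fifth}
Identify the plane with $\mathbb C$, write $z=re^{\mathrm i\theta}$, and take
\begin{equation*}
 P\coloneqq\tfrac{35}{4}r^4-180r^2+(r^2-10)r^3\cos3\theta\in\Pi_5 .
\end{equation*}
Its derivative along the real axis is $5x(x-3)(x+4)(x+6)$, which crosses zero upward at $x=3$ and $x=-4$.
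Since $3^2<10<4^2$, both points are also nondegenerate minima in $\theta$, and the mixed derivative vanishes by reflection symmetry.
Rotation by $2\pi/3$ then gives six wells, at the vertices of two triangles.

No conic contains them.
Indeed, the quadratic polynomials split under this rotation into the eigenspaces spanned by $\{1,|z|^2\}$, $\{z,\bar z^2\}$, and $\{\bar z,z^2\}$, and evaluation at $3$ and $-4$ is injective on each.
A nonnegative polynomial of $\Pi_5$ has degree at most four.
If a nonzero one vanished at the wells, it would lock them at order four, contrary to Lemma~\ref{lem:locked}.
Six equal clusters at these wells therefore have proper moments through order five, and they cannot move.

\subsection{Overdetermined wells}
For distinct points $X=(\zeta_1,\ldots,\zeta_n)$, write $Q|_X\in\mathbb R^n$ for the values of $Q$, and define the space of critical values
\begin{equation*}
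 \mathcal C(X)\coloneqq\{Q|_X:\ Q\in\Pi_K\text{ is critical on }X\}.
\end{equation*}

\begin{defn}[Overdetermined set]
The set $X$ is overdetermined if no nonzero polynomial of $\Pi_K$ is singular on $X$ and $\mathcal C(X)\ne\mathbb R^n$.
\end{defn}

Equivalently, for some nonzero $v\in\mathbb R^n$, the linear map
\begin{equation}\label{eq:T}
 T_X:Q\mapsto\big(Q|_X\bmod\mathbb Rv,\ \nabla Q|_X\big)
\end{equation}
is injective on $\Pi_K$.
The property is therefore open in $X$.
A nonnegative polynomial is singular at its zeros, so a measure whose support is overdetermined has proper moments.
The condition on $\mathcal C(X)$ is needed in Section~\ref{sec:robust}.

\begin{lem}[Perturbing the wells]\label{lem:perturb}
Let $X$ consist of wells of $F\in\Pi_K$, let $H\in\Pi_K$ and $v\ne0$, and put $\xi\coloneqq(\nabla^2F)^{-1}\nabla H$ on $X$.
Suppose that, for $Q_0,Q_1\in\Pi_K$, the conditions
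\begin{equation}\label{eq:first-order}
 T_XQ_0=0,\quad Q_1|_X\in\mathbb Rv,\quad
 \nabla Q_1+(\nabla^2Q_0)\xi=0\text{ on }X
\end{equation}
imply $Q_0=0$.
Then the wells $X(F-\varepsilon H)$ are overdetermined for all small $\varepsilon\ne0$.
\end{lem}
\begin{pf}
The wells move by $\varepsilon\xi+O(\varepsilon^2)$.
Their map \eqref{eq:T} is thus $T_X+\varepsilon T'+O(\varepsilon^2)$, where $T'Q=(\nabla Q^\top\xi\bmod\mathbb Rv,\ (\nabla^2Q)\xi)$.
Suppose that it has unit kernel vectors $Q_\varepsilon$ along a sequence $\varepsilon\to0$.
A subsequence converges to a nonzero $Q_0\in\ker T_X$, and $T'Q_0=-\lim T_XQ_\varepsilon/\varepsilon$ lies in the range of $T_X$.
Writing $T'Q_0=-T_XQ_1$ and using $\nabla Q_0|_X=0$ gives \eqref{eq:first-order}, a contradiction.
\end{pf}

\begin{prop}[Existence of overdetermined wells]\label{prop:wells}
If $K=2k$ and $(d,K)$ is not in \eqref{eq:list}, some polynomial of $\Pi_K$ has an overdetermined set of wells.
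\end{prop}
\begin{pf}
The hypothesis means $(d-1)(k-1)\ge2$.
We verify the condition of Lemma~\ref{lem:perturb} in three cases.
In the first two, we show that
\begin{itemize}
\item[(a)] only multiples of $F$ are singular on $X$;
\item[(b)] $v$ and $H|_X$ are linearly independent modulo $\mathcal C(X)$.
\end{itemize}
These suffice.
By (b) and (a), $T_XQ_0=0$ forces $Q_0=cF$.
Then \eqref{eq:first-order} says that $Q_1+cH$ is critical on $X$, and (b) gives $c=0$.

\emph{Case $(d,K)=(2,6)$.}
Take
\begin{align*}
 F&\coloneqq11r^6+75r^4-48r^2+16-54r^5\cos5\theta\\
  &=(r-1)^2(r-2)^2(11r^2+12r+4)\\
  &\qquad+54r^5(1-\cos5\theta).
\end{align*}
Its zeros form two regular pentagons $X$ of radii one and two, and the second expression shows that they are wells.

Write a sextic as $\sum_{|l|\le6}R_l(r)e^{\mathrm il\theta}$, where $R_l$ is a combination of $r^{|l|},r^{|l|+2},\ldots$ of degree at most six.
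Group the terms by the class of $l$ modulo five.
By rotational symmetry, each group of a critical or singular polynomial has the same property.
For one group, put $A\coloneqq\sum R_l$ and $B\coloneqq\sum lR_l$.
The group is critical if $A'=B=0$ at $r=1,2$, and singular if also $A=0$ there.
By Descartes' rule, a polynomial with at most four terms and two positive double roots is zero.

For a singular group of class $0$, $B$ is a multiple of $r^5$, so $R_5=R_{-5}$.
After subtracting a multiple of $F$, the polynomial $A$ involves only $r^2,r^4,r^5,r^6$, so the remainder vanishes.

For a singular group of class $1$, the polynomial $B-A=5(R_6-R_{-4})$ involves only $r^4,r^6$ and has two positive roots.
Thus $R_{-4}=R_6$, and $A$ involves only $r,r^3,r^5,r^6$, so the group vanishes.

For class $2$, we assume only that the group is critical and $A(1)=0$.
Then $R_2(1)=R_{-3}(1)=0$, so
\begin{align*}
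 A&=r^2(r^2-1)(\alpha_2r^2+\alpha_1r+\alpha_0),\\
 B&=r^2(r^2-1)(2\alpha_2r^2-3\alpha_1r+2\alpha_0).
\end{align*}
The conditions $A'(1)=B(2)=0$ give $(\alpha_2,\alpha_1,\alpha_0)=\alpha(4,3,-7)$, that is, $A=\alpha r^2(r^2-1)(r-1)(4r+7)$.
Now $A'(2)=0$ forces $\alpha=0$.

The remaining classes are conjugates of these, which proves (a).
The result for class $2$ also proves (b), with $v$ and $H$ given by the real and imaginary parts of $z^2(|z|^2-1)$.

\emph{Case $(d,K)=(3,4)$.}
Take
\begin{equation*}
 F\coloneqq\sum_a(x_a^4-8x_a^2)+7\sum_{a<b}x_a^2x_b^2-16x_1x_2x_3+16.
\end{equation*}
Let $X$ consist of the six points $\pm2e_a$ and the four points of $\{\pm1\}^3$ with $x_1x_2x_3=1$.
The polynomial $F$ is singular on $X$.
Its Hessian has eigenvalues $8,32,72$ at the first six points and $12,12,48$ at the other four, so all ten are wells.
Changing the signs of two coordinates preserves $X$.
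Under these symmetries, a quartic splits into an invariant part and three parts that transform like $x_1$, $x_2$, and $x_3$.

The part of type $x_1$ is a combination of $x_1$ and $x_2x_3$, each multiplied by $1,x_1^2,x_2^2,x_3^2$.
Being critical at the points $2e_a$ reduces it to
\begin{multline*}
 \alpha_1x_1(12-x_1^2-3x_2^2-3x_3^2)\\
 +\alpha_2x_2x_3(4-x_2^2-x_3^2)+\alpha_3x_1^2x_2x_3.
\end{multline*}
Being critical at $\mathbf1$ gives $3\alpha_1+2\alpha_3=\alpha_3-6\alpha_1=0$, so only the middle term survives.
This term vanishes at all the points $\pm2e_a$ and equals $2\alpha_2$ at $\mathbf1$.
The other two types are symmetric.
Hence every critical $Q$ has $Q(2e_a)=Q(-2e_a)$, which gives (b) for $v=x_1|_X$ and $H=x_2$.
Also, every singular $Q$ is invariant.

An invariant singular $Q$ restricts to $\lambda(x_a^2-4)^2$ on each axis, with $16\lambda=Q(0)$.
Therefore
\begin{equation*}
 Q-\lambda F=\beta_1x_2^2x_3^2+\beta_2x_1^2x_3^2+\beta_3x_1^2x_2^2+\beta_0x_1x_2x_3.
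\end{equation*}
Its value and radial derivative vanish at $\mathbf1$, so $\beta_0=0$.
Its gradient at $\mathbf1$ then gives $\beta_a+\beta_b=0$ for $1\le a<b\le3$.
Thus $Q=\lambda F$, proving (a).

\emph{Case $(d-1)(k-1)\ge3$.}
Let $f(t)\coloneqq\prod_{l=1}^k(t-l)$, $f_a\coloneqq f(x_a)$, and $f_a'\coloneqq f'(x_a)$.
The grid $X\coloneqq\{1,\ldots,k\}^d$ consists of wells of $F\coloneqq\frac12\sum_af_a^2$.
Each function on $X$ has a unique \emph{reduced} representative, of degree less than $k$ in each variable, and we call its total degree the degree of the function.
By Lagrange interpolation, $1/f_a'$ has degree $k-1$, with leading coefficient $\kappa\coloneqq\sum_lf'(l)^{-2}>0$.

Put $\eta_b\coloneqq f_b'\xi_b=\partial_bH/f_b'$.
We choose $H$ so that every nontrivial combination of $\eta_1,\ldots,\eta_d$ has degree exactly $k+1$.
For $k\ge3$, take $H\coloneqq\sum_bx_bx_{b+1}^2$, with cyclic indices.
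The part of $\eta_b$ of degree above $k$ is $\kappa x_b^{k-1}x_{b+1}^2$, and these monomials are distinct because $(d,k)\ne(2,3)$.
For $k=2$, take $H\coloneqq\sum_{a<b<l}x_ax_bx_l$.
The coefficient of $x_ax_bx_l$ in $\sum_bc_b\eta_b$ is $\kappa(c_a+c_b+c_l)$.
Since $d\ge4$, these all vanish only if $c=0$.

Because $(d-1)(k-1)\ge3$, there is a reduced cubic monomial $\omega$ in $x_2,\ldots,x_d$.
Let $v\coloneqq(x_1\omega)|_X$.
If $Q\in\Pi_{2k}$ and $Q|_X=tv$, division by the $f_a$ gives $Q=tx_1\omega+\sum_af_aq_a$ with $\deg q_a\le k$.
On $X$,
\begin{equation}\label{eq:grid}
 \partial_aQ/f_a'=t\,\partial_a(x_1\omega)/f_a'+q_a.
\end{equation}
For $a=1$ and $t\ne0$, this function has degree $k+2$.

Now assume \eqref{eq:first-order}.
For $Q_0$, the left side of \eqref{eq:grid} is zero.
So $t=0$, and each $q_a$ vanishes on $X$, which makes it a linear combination of the $f_b$.
Hence $Q_0=\frac12\sum_{a,b}c_{ab}f_af_b$ with $c$ symmetric.
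For $Q_1$, the left side of \eqref{eq:grid} is then $-\sum_bc_{ab}\eta_b$, of degree at most $k+1$.
Again $t=0$, so this combination has degree at most $k$.
By the choice of $H$, $c=0$.
\end{pf}

\subsection{Classification}
\begin{thm}[Reconfigurable orders]\label{thm:classification}
The pair $(d,K)$ is reconfigurable if and only if $d=1$, $K\le3$, or $(d,K)=(2,4)$.
In every other case, there are a proper $y$ and a fixed ball such that, for infinitely many $N$, two configurations of $\mathcal Z_N(y)$ in this ball cannot be joined in $\mathcal Z_N(y)$, even after relabeling the agents.
\end{thm}
\begin{pf}
Sufficiency is Theorem~\ref{thm:positive}.
Outside \eqref{eq:list}, some polynomial of $\Pi_K$ has $n$ wells whose uniform measure has proper moments $y$.
For even $K$ this follows from Proposition~\ref{prop:wells}, and for $(2,5)$ from Section~\ref{sec:fifth}.
For the remaining odd $K$, the wells of order $K-1$ serve, because nonnegative polynomials have even degree.
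When $n$ divides $N$, \eqref{eq:barrier} shows that $n$ equal clusters at the wells form an isolated point $\bar w$ of $\mathcal Z_N(y)$.

Since $y$ is interior, it is also the moment vector of a mixture $\mu$ of the uniform distribution on $B_1$, with a small positive weight, and a finitely supported measure.
The support of $\mu$ has interior, so it is not locked.
Take configurations in this support whose empirical measures converge to $\mu$, and correct their moments to $y$ by Lemma~\ref{lem:compensation}.
The corrected configurations are bounded, and their empirical measures still converge to $\mu$.
For large $N$, they are therefore not relabelings of $\bar w$.
\end{pf}

Theorem~\ref{thm:classification} solves Problem~\ref{prob:main}.
The last reconfigurable order is four in the plane and three in every higher dimension.

\section{Robust Traps and Hierarchical Control}\label{sec:robust}
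The specifications just constructed are tuned to the number of agents, whereas a reference sampled from an image is not.
This section removes the tuning.
Throughout, $K$ is even and $(d,K)$ is not in \eqref{eq:list}.
Rounding the cluster populations changes the moments by $O(1/N)$, which is as large as the barrier \eqref{eq:barrier}, so a finer approximation is needed.

\subsection{Irrational critical values}
\begin{lem}[No integer critical values]\label{lem:irrational}
Some $P_0\in\Pi_K$ has an overdetermined set of wells $X$ such that the only integer vectors in $\mathcal C(X)$ are multiples of $\mathbf1$.
\end{lem}
\begin{pf}
We first show that analytic continuation permutes critical points arbitrarily, by the standard method of Harris \cite{harris1979}.
Let $\mathcal U$ be the set of complex polynomials of degree $K$ whose critical points are nondegenerate and whose leading form is critical only at the origin.
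It is Zariski open and contains $\sum_a(x_a^K-x_a)$, so it is connected.
The critical points form a covering of $\mathcal U$ with $(K-1)^d$ sheets.
Let $\mathcal I_n$ be the covering formed by ordered $n$-tuples of distinct critical points.

Gradients at two distinct points can be prescribed independently by cubics.
So $\mathcal I_2$ is Zariski open in a vector bundle over the pairs of distinct points, and is connected.
The monodromy group is thus doubly transitive.

Next, take $P_*\coloneqq x_2^2+\cdots+x_d^2+G$, where $G$ is generic with terms of degrees three to $K$.
At each $x\ne0$, the gradient of such a $G$ is arbitrary.
By Sard's theorem, the nonzero critical points of $P_*$ are therefore nondegenerate.
The leading form is also generic, and the coefficient $c$ of $x_1^3$ is nonzero.
Near the origin, the critical points of $P_*-\varepsilon x_1$ solve $3cx_1^2+O(x_1^3)=\varepsilon$ after $x_2,\ldots,x_d$ are eliminated.
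A small loop of $\varepsilon$ around zero exchanges these two points and fixes the others.
A doubly transitive group with a transposition is the full symmetric group, so every $\mathcal I_n$ is connected.

By Proposition~\ref{prop:wells}, there is a nonempty open set $\mathcal N$ of real polynomials in $\mathcal U$ with $n$ overdetermined wells $X(P)$.
Fix $\nu\in\mathbb Z^n\setminus\mathbb Z\mathbf1$.
On $\mathcal N$, the matrix of $Q\mapsto(Q|_X,\nabla Q|_X)$ has rank $D_K$.
Hence $\nu\in\mathcal C(X(P))$ exactly when all minors of size $D_K+1$ vanish after the column $(\nu,0)$ is appended.

These minors are holomorphic on $\mathcal I_n$.
If they vanished on an open subset of $\mathcal N$, they would vanish on all of $\mathcal I_n$, and in particular at every reordering of $X(P)$.
Then $\mathcal C(X(P))$ would contain $\mathbf1$ and all permutations of $\nu$.
These vectors span $\mathbb R^n$, which is impossible for an overdetermined set.
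Each $\nu$ thus excludes a closed nowhere dense subset of $\mathcal N$, and Baire's theorem provides $P_0$.
\end{pf}

\subsection{Integer cluster populations}
Fix such a $P_0$, and let $\pi_0\coloneqq\mathbf1/n$.
For weights $\pi$ of sum one, and $(\pi,P)$ near $(\pi_0,P_0)$, define
\begin{equation*}
 \Psi(\pi,P)\coloneqq\sum_j\pi_j\phi(\zeta_j(P)),\qquad y_0\coloneqq\Psi(\pi_0,P_0).
\end{equation*}
The wells lie in no hyperplane, and their properties are affine invariants.
We may therefore assume that $y_0$ is whitened.

\begin{lem}[Approximation by clusters]\label{lem:lattice}
The map $\Psi$ has a smooth right inverse $y\mapsto(\pi(y),P(y))$ near $y_0$ that sends $y_0$ to $(\pi_0,P_0)$.
For every $\delta>0$, there are a neighborhood of $y_0$ and constants $C,N_0$ with the following property.
For $y$ in this neighborhood and $N\ge N_0$, some $(\pi,P)$ within $C/N$ of $(\pi(y),P(y))$ satisfies
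\begin{equation*}
 N\pi\in\mathbb Z^n,\qquad\|\Psi(\pi,P)-y\|<\delta/N.
\end{equation*}
\end{lem}
\begin{pf}
Let $\Psi'$ be the differential at $(\pi_0,P_0)$, and put $A_j\coloneqq\nabla^2P_0(\zeta_j)\succ0$.
A variation $\dot P$ moves $\zeta_j$ by $-A_j^{-1}\nabla\dot P(\zeta_j)$.
For $Q\in\Pi_K$, it follows that
\begin{multline*}
 [Q]^\top\Psi'(\dot\pi,\dot P)=\dot\pi^\top Q|_X\\
 -\frac1n\sum_j\nabla Q(\zeta_j)^\top A_j^{-1}\nabla\dot P(\zeta_j).
\end{multline*}
Taking $\dot P=Q$ shows that $[Q]$ annihilates the range of $\Psi'(0,\cdot)$ exactly when $Q$ is critical on $X$.
If $[Q]$ annihilates the whole range of $\Psi'$, then $Q$ is also constant on $X$.
Since $X$ is overdetermined, $[Q]=0$.
So $\Psi'$ is onto, which gives the right inverse.

Let $\Lambda\coloneqq\mathcal C(X)^\perp\subset\mathbf1^\perp$.
For $\lambda\in\Lambda$, the vector $\Psi'(\lambda,0)$ is annihilated by every critical $Q$, so it lies in the range of $\Psi'(0,\cdot)$.
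There is thus a linear map $\lambda\mapsto\dot P_\lambda$ with $\Psi'(\lambda,\dot P_\lambda)=0$.
In other words, moving the wells cancels a population change along $\Lambda$ to first order.

The characters of the torus $\mathbf1^\perp/(\mathbb Z^n\cap\mathbf1^\perp)$ are indexed by $\nu\in\mathbb Z^n/\mathbb Z\mathbf1$.
Such a character is trivial on $\Lambda$ only if $\nu\in\mathcal C(X)$.
By Lemma~\ref{lem:irrational} and Kronecker's theorem, $\Lambda$ has dense image in the torus.
Given $\delta'>0$, compactness then yields $L$, independent of $y$ and $N$, for which we can always solve
\begin{equation*}
 N\pi(y)+\lambda+e\in\mathbb Z^n,\quad\|\lambda\|\le L,\quad\|e\|<\delta',
\end{equation*}
with $\lambda\in\Lambda$ and $e\in\mathbf1^\perp$.
Set $\pi\coloneqq\pi(y)+(\lambda+e)/N$ and $P\coloneqq P(y)+\dot P_\lambda/N$.
Since $\Psi$ is smooth,
\begin{equation*}
 N\big(\Psi(\pi,P)-y\big)=\Psi'(e,0)+O\big(\|y-y_0\|+1/N\big),
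\end{equation*}
where the implied constant depends on $L$.
Choose $\delta'$ so that the first term has norm below $\delta/2$, and then choose the neighborhood and $N_0$.
\end{pf}

\subsection{Traps for an open set of specifications}
The order-$(K+1)$ moment of the clusters associated with $y$ is the smooth function
\begin{equation*}
 \bar S(y)\coloneqq\sum_j\pi_j(y)\,\zeta_j(P(y))^{\otimes(K+1)}.
\end{equation*}

\begin{thm}[Robust traps]\label{thm:trap}
Let $K$ be even and $(d,K)$ not in \eqref{eq:list}.
There are an open set $\mathcal O$ of proper specifications, containing the whitened specification $y_0$, and constants $\rho,c,C,N_0>0$ with the following property.
For every $y\in\mathcal O$ and $N\ge N_0$, there is an open ball $\mathcal B\subset(\mathbb R^d)^N$ of radius $\rho$ such that:
\begin{itemize}
\item[(i)] $\mathcal B\cap\mathcal Z_N(y)$ contains a configuration $w^\circ$ of distinct agents on which no nonzero polynomial of $\Pi_K$ vanishes;
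\item[(ii)] $\|h(w)-y\|\ge c/N$ on the boundary of $\mathcal B$;
\item[(iii)] $\|S_{K+1}(w)-\bar S(y)\|_F\le C/\sqrt N$ on $\mathcal B$.
\end{itemize}
\end{thm}
\begin{pf}
Take $\rho,\gamma,\Gamma$ from \eqref{eq:barrier}.
We reserve $D_K$ agents near the first well to remove the approximation error.
Choose distinct nonzero offsets $t^0=(t^0_1,\ldots,t^0_{D_K})$ on which no nonzero polynomial of $\Pi_K$ vanishes, scaled so that $\Gamma\|t^0\|^2<\gamma\rho^2/4$.
These properties persist on a compact neighborhood $\mathcal T$ of $t^0$.
Define
\begin{equation*}
 G_P(t)\coloneqq\sum_l\big[\phi(\zeta_1(P)+t_l)-\phi(\zeta_1(P))\big]
\end{equation*}
and $g_0\coloneqq G_{P_0}(t^0)$.
The map $G_{P_0}$ is a submersion at $t^0$, because a polynomial of $\Pi_K$ that is critical at all these agents is constant.
By the implicit function theorem, there is $\delta>0$ such that $G_P(\mathcal T)$ contains the ball of radius $2\delta$ about $g_0$ for all $P$ near $P_0$.

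Apply Lemma~\ref{lem:lattice} with this $\delta$ to $y-g_0/N$, where $y$ lies in a small neighborhood $\mathcal O$ of $y_0$ and $N$ is large.
Let $\bar w$ place $N\pi_j$ agents at $\zeta_j(P)$, so that
\begin{equation*}
 \|Nh(\bar w)+g_0-Ny\|<\delta.
\end{equation*}
Let $\mathcal B$ be the ball of radius $\rho$ about $\bar w$.
We may assume that $2\rho$ is smaller than the distances between the wells.

Separate the unreserved agents by arbitrarily small displacements, which change $\sum_i\phi(w_i)$ by less than $\delta$.
Then choose $t\in\mathcal T$ so that the reserved agents make the moments exactly $y$.
If the first displacements are small enough, the resulting $w^\circ$ has distinct agents and $\Gamma\|w^\circ-\bar w\|^2\le\gamma\rho^2/2$.
This proves (i).

For $w$ on the boundary of $\mathcal B$, applying \eqref{eq:barrier} to $w$ and to $w^\circ$ gives
\begin{equation*}
 N[P]^\top\big(h(w)-y\big)\ge\gamma\rho^2-\gamma\rho^2/2.
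\end{equation*}
Since $[P]$ is bounded, (ii) follows.

Finally, $S_{K+1}(\bar w)=\bar S(y)+O(1/N)$ by Lemma~\ref{lem:lattice}.
On $\mathcal B$, the agents are bounded and $N^{-1}\sum_i\|w_i-\bar w_i\|\le\rho/\sqrt N$, which gives (iii).
\end{pf}

By (ii), no path in $\mathcal Z_N(y)$ leaves $\mathcal B$.
However large the swarm is, the squared displacements of all its agents together then stay below $4\rho^2$.

\begin{rem}[The barrier has the optimal order]\label{rem:steinitz}
For any $d$ and $K$, two configurations of $\mathcal Z_N(y)$ in $B_R$ are joined by a path on which $\|h-y\|\le2bD_K/N$, where $b\coloneqq\max_{B_R}\|\phi\|$.
Indeed, by the Steinitz lemma \cite{grinberg1980}, vectors of norm at most $2b$ in $\mathbb R^m$ with zero sum can be ordered so that all partial sums have norm at most $2bm$.
Apply this to the vectors $\Delta_i$ in the proof of Theorem~\ref{thm:positive}, and move the agents one at a time.
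The moving agent contributes at most $2b$ more.
\end{rem}

\subsection{Consequences for refinement}
We use the following result \cite[Prop.~3 and Thm.~4]{chen2026}.
Let $y$ be whitened, and suppose that no nonzero polynomial of degree at most $K-1$ vanishes on $w^\circ\in\mathcal Z_N(y)$.
Then, for any positive gains, the hierarchical controller of order $K$ drives each whitened configuration near $w^\circ$ exponentially to a point of $\mathcal Z_N(y)$.
The displacement is bounded by a constant times the initial moment error.

\begin{cor}[Blocked refinement]\label{cor:control}
In the setting of Theorem~\ref{thm:trap}, consider a whitened image with moments $y^*\in\mathcal O$ whose order-$(K+1)$ moment is at distance $\beta>0$ from $\bar S(y^*)$.
Such images exist.
Let $N$ be large, and let $w^*$ be any whitened reference of $N$ agents whose moments through order $K+1$ are within a small tolerance, independent of $N$, of those of the image.

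For any positive gains, there is a nonempty open set of whitened initial configurations from which the hierarchical controller of order $K$ converges to a point $w_\infty\in\mathcal Z_N(h(w^*))$ with the following property.
Every continuous motion from $w_\infty$ that preserves the moments through order $K$ satisfies
\begin{equation*}
 \|S_{K+1}(w(t))-S_{K+1}(w^*)\|_F\ge\beta/2\quad\text{for all }t.
\end{equation*}
\end{cor}
\begin{pf}
For a small tolerance, $y\coloneqq h(w^*)$ lies in $\mathcal O$.
By Theorem~\ref{thm:trap}(i) and the quoted result, whitened configurations close to $w^\circ$ converge to points of $\mathcal B\cap\mathcal Z_N(y)$.
By (ii), any later moment-preserving motion stays in $\mathcal B$.
The bound follows from (iii) and the continuity of $\bar S$.

To obtain an image, start from the uniform measure on the wells of $P_0$ and transfer a fraction $L^{-K-1}$ of its mass to $Le_1$.
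As $L\to\infty$, the moments through order $K$ tend to $y_0$, while the next moment tends to $\bar S(y_0)+e_1^{\otimes(K+1)}$.
Fix a large $L$ and replace the atoms by small disjoint balls with volumes proportional to their masses.
An affine map close to the identity whitens their union, which is the required image.
\end{pf}

The configuration $w^\circ$ also satisfies the sufficient rank condition of \cite{chen2026} for order $K+1$.
Regularity at the current configuration therefore does not guarantee that the next order can be reached.
The corollary concerns orders added after the first $K$ have converged.
If they are added earlier, with the swarm already in $\mathcal B$, the swarm remains confined for as long as the lower-order error stays below $c/N$.

\section{Conclusion}\label{sec:conclusion}
This paper determined when a large swarm of point agents, with bounded initial and final positions and a proper specification, can always be rearranged at fixed moments.
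This holds at every order on the line, through order four in the plane, and through order three in higher dimensions, and in no other case.

At the remaining even orders, traps exist for an open set of specifications and all large swarms.
They belong to the formation set itself, so a controller that preserves the achieved moments exactly cannot leave them.
The traps consist of tight clusters, and a transient moment error of order $1/N$ is enough to escape.

The positive result provides paths but neither a feedback law nor collision avoidance, and its threshold $N_0$ comes from a compactness argument.
At odd orders, we proved failure for particular specifications only.
Explicit thresholds, robust traps at odd orders, and a description of the images that admit no trap remain open.

\end{document}
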